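\documentclass[preprint]{elsarticle}
\usepackage{amsthm,amssymb,amsmath,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\begin{frontmatter}
\title{Uniform Error Bounds and Joint Limit Laws for Maximum Likelihood Estimation in Mixed Fractional Vasicek Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum likelihood estimators of the drift $\alpha-\beta x$ of a mixed fractional Vasicek process observed on $[0,T]$ are known to be asymptotically normal for fixed $\beta>0$. We prove a finite-sample theorem for both signs of $\beta$. The studentized pair of estimators is within $C(|\beta|T)^{-1/2}$ of the standard normal law in total variation, and the likelihood ratio statistic is within $C(|\beta|T)^{-1}$ of the $\chi^2_2$ law. The constant $C$ is absolute: it is the same for all $\alpha$, all Hurst indices and all mixtures of fractional Brownian motions. For $\beta>0$ the first distance is asymptotic to $3/(2\sqrt{\pi\beta T})$, whatever the mixture. We also find the joint limit law of the estimators for every $(\alpha,\beta)\in\R^2$.
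\end{abstract}
\end{frontmatter}

\section{Introduction}

Interest rates and volatilities revert to a mean, and their fluctuations often show a memory that a Markov diffusion cannot reproduce. A simple model with both features is the Langevin equation
\begin{equation}\label{model}
dX_t=(\alpha-\beta X_t)\,dt+d\xi_t,\quad t\in[0,T],\qquad X_0=0,
\end{equation}
driven by a Gaussian process with dependent increments. If $\xi$ is a fractional Brownian motion (fBm) $B^H$, this is the fractional Vasicek model. If $\xi=W+B^H$, with $W$ an independent Brownian motion \cite{Cheridito,CCK}, it is the mixed fractional Vasicek model (mfVm). The process is called ergodic, null recurrent or explosive according as $\beta>0$, $\beta=0$ or $\beta<0$.

For the mixed noise with $\alpha=0$ known, Chigansky and Kleptsyna \cite{CK} proved asymptotic normality of the maximum likelihood estimator (MLE) of $\beta>0$. Cai, Huang and Xiao \cite{CHX} treated two unknown parameters in the ergodic case; see also \cite{PR}. They obtained the marginal limit laws of $\hat\alpha_T$ and $\hat\beta_T$ for $H\ne1/2$ and the joint law for $H<1/2$, and they left the joint law for $H>1/2$ open. Local asymptotic normality in $(\beta,H)$, for $\alpha=0$ and $H>3/4$, is studied in \cite{CZ}. More is known for pure fBm, where the likelihood has explicit kernels: joint ergodic limits are in \cite{LR,CT}, and limit laws for all signs of $\beta$ are in \cite{TXY}. These are limit theorems without error bounds. Berry--Esseen bounds for the two-parameter model have been obtained for Brownian noise \cite{Jiang} and for moment estimators under pure fBm \cite{Douissi}, in the ergodic case and with constants depending on the parameters.

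This paper bounds the error of the normal approximation for the two estimators jointly, in total variation and for every $T$. The bound depends on the model only through $|\beta|T$. It therefore covers the ergodic and explosive cases, parameters that vary with $T$, and Hurst indices close to $0$ or $1$. To our knowledge it is new for pure fBm as well. We show that the rate is exact for $\beta>0$, and that two-sided confidence regions have the smaller error $C/(|\beta|T)$. We then determine the joint limit law in the mfVm at every point of the parameter plane, which includes the case left open in \cite{CHX}.

We use neither the kernel of the fundamental martingale of the mixed noise nor Laplace transform asymptotics. We write the likelihood in the reproducing kernel norm of the noise, a classical device (see \cite{DM} for the spectral theory of this norm). The normal approximation uses the Malliavin--Stein method of Nourdin and Peccati \cite{NP}. Iterating that method to get a correction term is an idea found in \cite{NP2,MPS}, and the extra accuracy of likelihood ratio statistics is classical for independent data \cite{BG}. The main work here is to make these arguments uniform, by conditioning on suitable Gaussian directions.

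Section 2 describes the noise and the likelihood. Section 3 defines the estimators and states the results, which are proved in Section 4. The technical lemmas are in the Appendix. Throughout, $G_1,G_2,G_3$ are independent $\mathcal N(0,1)$ variables and $\xrightarrow{d}$ is convergence in law as $T\to\infty$. We write $\TV(F,F')=\sup_B|\mathbf P(F\in B)-\mathbf P(F'\in B)|$. The letters $c,C$ denote positive absolute constants.

\section{Preliminaries}

A \emph{test function} is a compactly supported function $\phi$ of bounded variation. We put $\hat\phi(\lambda)=\int e^{i\lambda t}\phi(t)\,dt$ and $\xi(\phi)=\int\phi\,d\xi$.

\begin{defn}
A continuous centered Gaussian process $(\xi_t)_{t\in\R}$ with stationary increments and $\xi_0=0$ is an \emph{admissible noise} if
$$\E\,\xi(\phi)^2=\frac1{2\pi}\int_\R|\hat\phi(\lambda)|^2f(\lambda)\,d\lambda,$$
where $f>0$ is even, $\int f(\lambda)(1+\lambda^2)^{-1}d\lambda<\infty$, and on $(0,\infty)$
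\begin{equation}\label{adm}
\lambda f(\lambda)\ \text{is nondecreasing},\qquad f(\lambda)/\lambda\ \text{is nonincreasing}.
\end{equation}
\end{defn}

For $B^H$ one has $f(\lambda)=c_H|\lambda|^{1-2H}$ with $c_H=\Gamma(2H+1)\sin\pi H$. Condition \eqref{adm} is preserved by sums. Hence every nonzero linear combination of independent fBms is admissible, and in particular so is $W+B^H$.

Let $\HH$ be the closed span of $(\xi_t)_{t\in\R}$ in $L^2(\mathbf P)$. The map $\xi(\phi)\mapsto\hat\phi$ identifies its complexification with $L^2(f\,d\lambda/2\pi)$. Let $\HH_T$ be the closed span of $(\xi_t)_{0\le t\le T}$, and $\Pi_T$ the projection onto it. For a continuous function $h$ on $[0,T]$, real or complex, put
$$\|h\|_T=\sup\Big\{\Big|\int h\phi\,dt\Big|:\ \operatorname{supp}\phi\subset[0,T],\ \|\xi(\phi)\|\le1\Big\}.$$
If this is finite, there is a unique $\iota h\in\HH_T$ with $\la\iota h,\xi(\phi)\ra=\int h\phi$ for all such $\phi$, and $\|\iota h\|=\|h\|_T$. We set $\la h,h'\ra_T=\la\iota h,\iota h'\ra$ and
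$$m_T=\|1\|_T^2,\qquad \nu=\frac{\iota1}{\sqrt{m_T}},\qquad \ell(h)=\frac{\la h,1\ra_T}{m_T},\qquad P=I-\nu\otimes\nu,$$
where $(x\otimes x')z=\la x',z\ra x$. Thus $\ell(h)$ is a weighted mean of $h$, and $P\iota h=\iota(h-\ell(h))$. We record three elementary properties.

\emph{Time reversal.} Replacing $h$ by $h(T-\cdot)$ changes neither $\|h\|_T$ nor $\ell(h)$.

\emph{Scaling.} For $\tau>0$ the noise $\xi_{\tau t}/\sqrt{\tau f(1/\tau)}$ is admissible, with density $\tilde f(\lambda)=f(\lambda/\tau)/f(1/\tau)$. So $\tilde f(1)=1$, and
\begin{equation}\label{scale}
\|h\|_T^2=\frac{\tau}{f(1/\tau)}\,\|h(\tau\,\cdot)\|^2_{T/\tau,\tilde f}.
\end{equation}

\emph{Hilbert--Schmidt norms.} Take a countable family of test functions on $[0,T]$ that is dense for $\|\phi\|_{L^1}+\|\xi(\phi)\|$, and orthonormalize it for $\|\xi(\phi)\|$. This gives $\phi_j$ with $\|h\|_T^2=\sum_j|\int h\phi_j|^2$ for all continuous $h$. Suppose a continuous curve $Z_t\in\HH$ has spectral representative $\lambda\mapsto z_\lambda(t)$, continuous in $t$. By Parseval's identity, the operator $x\mapsto\iota\la Z_\cdot,x\ra$ has squared Hilbert--Schmidt norm
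\begin{equation}\label{hs}
\sum_j\Big\|\int Z_t\phi_j(t)\,dt\Big\|^2=\frac1{2\pi}\int\|\iota z_\lambda\|^2f(\lambda)\,d\lambda .
\end{equation}
The same holds with $P\iota$ in place of $\iota$, using test functions of integral zero.

We write $\eta(x)$ for $x\in\HH$ regarded as a random variable, so $\eta$ is an isonormal process. For a Hilbert--Schmidt operator $A$ put $A\eta=\sum_j\eta(x_j)Ax_j$, where $(x_j)$ is an orthonormal basis. Let $\nabla$ and $\delta$ be the Malliavin derivative and divergence \cite{Nualart}. We use the rules
\begin{equation}\label{ibp}
\E[F\delta(V)]=\E\la\nabla F,V\ra,\qquad \delta(FV)=F\delta(V)-\la\nabla F,V\ra .
\end{equation}
For $V=x+A\eta$ and $A,B$ Hilbert--Schmidt, we also have
\begin{equation}\label{affine}
\nabla\delta(V)=V+A^*\eta,\qquad \la B^*\eta,V\ra=\delta(BV)+\tr(BA).
\end{equation}
The $L^p$ norms of $\delta(A\eta)$ and $\|A\eta\|$ are at most $C_p\|A\|_{\HS}$.

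We need two further results. The first is the affine case of Ramer's theorem \cite{Ramer,UZ}: if $V=x+A\eta$ and $I+A$ is invertible, then $z\mapsto\eta(z)+\la V,z\ra$ is isonormal under the probability
$$|{\det}_2(I+A)|\exp\big(-\delta(V)-\tfrac12\|V\|^2\big)\,d\mathbf P.$$
The second follows from Lidskii's theorem \cite{Simon}: a Hilbert--Schmidt operator $A$ with no nonzero eigenvalue has $\det_2(I+A)=1$ and $\tr A^j=0$ for $j\ge2$.

\begin{lem}\label{lik}
Let $\xi$ be admissible and $(\alpha,\beta)\in\R^2$. The operator $Kx=\iota\la X_\cdot-\E X_\cdot,x\ra$ is Hilbert--Schmidt and has no nonzero eigenvalue. It satisfies $K=K\Pi_T$ and
\begin{equation}\label{K}
K\iota h=\iota\Big(\int_0^te^{-\beta(t-s)}h(s)\,ds\Big),\qquad \iota X=\iota(\E X)+K\eta\quad\text{a.s.}
\end{equation}
The laws $\mathbf P_{\alpha,\beta}$ of $(X_t)_{t\le T}$ are equivalent, and under $\mathbf P_{\alpha,\beta}$
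\begin{equation}\label{LR}
\log\frac{d\mathbf P_{\alpha',\beta'}}{d\mathbf P_{\alpha,\beta}}(X)=\delta(\Delta)-\frac12\|\Delta\|^2,\qquad \Delta=\iota\big(\alpha'-\alpha-(\beta'-\beta)X\big).
\end{equation}
\end{lem}

\begin{proof}
We have $X_t-\E X_t=\xi(e^{-\beta(t-\cdot)}1_{[0,t]})$, with representative $z_\lambda(t)=(e^{i\lambda t}-e^{-\beta t})/(\beta+i\lambda)$. By Lemma \ref{norms}(b,c), the integrand in \eqref{hs} is bounded by a multiple of $f$ for $|\lambda|\le1/T$, and of $(1+f)/\lambda^2$ elsewhere. So $K$ is Hilbert--Schmidt, and \eqref{K} follows from the definitions.

Suppose $Kx=zx$ with $z\ne0$, and put $\Psi(t)=\int_0^t\la X_s-\E X_s,x\ra ds$. Then $\Psi(t)=\la Kx,\xi_t\ra=z\la x,\xi_t\ra$, and \eqref{model} gives $\Psi'=(z^{-1}-\beta)\Psi$. Hence $\Psi=0$ and $x=0$.

Finally, apply Ramer's theorem to $V=-\Delta$, whose linear part is $(\beta'-\beta)K$. Under the new probability,
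$$\xi_t-\la\Delta,\xi_t\ra=X_t-\int_0^t(\alpha'-\beta'X_s)\,ds$$
has the law of the noise, so $X$ has law $\mathbf P_{\alpha',\beta'}$. The density is a function of $(\xi_t)_{0\le t\le T}$, hence of $X$. This proves \eqref{LR}.
\end{proof}

\section{Estimators and asymptotic behaviors}

As in \cite{CHX}, the law of the noise is known. Put
$$Y=P\iota X,\qquad D=\|Y\|^2=\|X-\ell(X)\|_T^2,\qquad N=\delta(\iota X)-\ell(X)\,\eta(\iota1).$$
Since $X$ is not constant, $D>0$ a.s. By \eqref{ibp},
\begin{equation}\label{N}
N=\delta(Y)-\la K\nu,\nu\ra .
\end{equation}
With $q=\beta'-\beta$ and $p=\alpha'-\alpha-q\ell(X)$, the log-likelihood \eqref{LR} equals $p\,\eta(\iota1)-qN-\frac12(m_Tp^2+Dq^2)$. The MLE is therefore unique, and its studentized error $S_T=(S_1,S_2)$ is
\begin{equation}\label{S}
\begin{aligned}
S_1&:=\sqrt{m_T}\,\big(\hat\alpha_T-\alpha-(\hat\beta_T-\beta)\ell(X)\big)=\eta(\nu),\\
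S_2&:=\sqrt D\,(\hat\beta_T-\beta)=-N/\sqrt D .
\end{aligned}
\end{equation}
This is the estimation error multiplied by the Cholesky factor of the observed information. The likelihood ratio statistic (twice the maximized log-likelihood ratio) is $|S_T|^2$ for the pair $(\alpha,\beta)$, and $S_2^2$ for $\beta$ with $\alpha$ unknown.

For the mfVm, \eqref{LR} and the likelihood of \cite{CHX} describe the same densities, so the estimators coincide. In the notation of that paper,
$$m_T=\la M\ra_T,\qquad \la X,1\ra_T=\int_0^TQ_t\,d\la M\ra_t,\qquad \|X\|_T^2=\int_0^TQ_t^2\,d\la M\ra_t .$$

\subsection{Uniform error bounds}

\begin{thm}\label{main}
There is an absolute constant $C$ such that, for every admissible noise and all $T>0$, $\alpha\in\R$ and $\beta\ne0$,
\begin{align}
\TV\big(S_T,(G_1,G_2)\big)&\le\frac{C}{\sqrt{|\beta|T}},\label{b1}\\
\TV\big((S_1,|S_2|),(G_1,|G_2|)\big)&\le\frac{C}{|\beta|T}.\label{b2}
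\end{align}
In particular, $\TV(|S_T|^2,\chi^2_2)$ and $\TV(S_2^2,\chi^2_1)$ are at most $C/(|\beta|T)$.
\end{thm}

So the usual confidence ellipse for $(\alpha,\beta)$ and the interval $\hat\beta_T\pm z/\sqrt D$ have coverage error at most $C/(|\beta|T)$ at every level, without knowledge of the sign of $\beta$. The order in \eqref{b1} cannot be improved, even for a single ergodic model.

\begin{thm}\label{exact}
For every fixed admissible noise, $\alpha\in\R$ and $\beta>0$,
$$\lim_{T\to\infty}\sqrt{\beta T}\;\TV\big(S_T,(G_1,G_2)\big)=\frac{3}{2\sqrt\pi}.$$
\end{thm}

\begin{rem}
Both theorems hold for any initial value $x_0$, because replacing $(X,\alpha)$ by $(X-x_0,\alpha-\beta x_0)$ leaves $S_T$ unchanged. Normality fails at $\alpha=\beta=0$: for Brownian noise, $-S_2$ then has the Dickey--Fuller law for every $T$. We do not compute $C$, and we prove no lower bound for \eqref{b2} or for $\beta<0$.
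\end{rem}

\subsection{Joint limit laws in the mfVm}

Put $H_*=\max(H,1/2)$ and
$$v=\frac{2H_*\Gamma(H_*+1/2)\Gamma(3-2H_*)}{\Gamma(3/2-H_*)},\qquad r=16(1-H_*)(2-H_*).$$
For $b>0$ put
$$s_b^2=\frac1{2b}+\frac{H\Gamma(2H)}{b^{2H}},\qquad \kappa_b=\exp\Big(\frac1\pi\int_\R\frac{b\log(1+c_H|\lambda|^{1-2H})}{b^2+\lambda^2}\,d\lambda\Big).$$

\begin{thm}\label{limits}
Let $\xi=W+B^H$ with $H\in(0,1)$, $H\ne1/2$.
\begin{enumerate}
\item[(i)] If $\beta>0$, then
$$\big(T^{1-H_*}(\hat\alpha_T-\alpha),\ \sqrt T(\hat\beta_T-\beta)\big)\xrightarrow{d}\big(\sqrt v\,G_1+1_{\{H<1/2\}}\,\alpha\sqrt{2/\beta}\,G_2,\ \sqrt{2\beta}\,G_2\big).$$
\item[(ii)] If $\beta=-b<0$, then
$$\big(T^{1-H_*}(\hat\alpha_T-\alpha),\ e^{bT}(\hat\beta_T-\beta)\big)\xrightarrow{d}\Big(\sqrt v\,G_1,\ \frac{\sqrt{2b\kappa_b}\;G_2}{\alpha/b+s_bG_3}\Big).$$
\item[(iii)] If $\beta=0$ and $\alpha\ne0$, then
$$\big(T^{1-H_*}(\hat\alpha_T-\alpha),\ \alpha T^{2-H_*}\hat\beta_T\big)\xrightarrow{d}\sqrt v\,\big(G_1+\tfrac12\sqrt r\,G_2,\ \sqrt r\,G_2\big).$$
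\item[(iv)] If $\alpha=\beta=0$, then $(T^{1-H_*}\hat\alpha_T,T\hat\beta_T)$ converges in law to the MLE in the model \eqref{model} with noise $B^{H_*}$, horizon $1$ and $\alpha=\beta=0$.
\end{enumerate}
\end{thm}

\begin{rem}
Part (i) for $H<1/2$ is due to \cite{CHX}. For $H>1/2$ it answers their question: the two estimators are asymptotically independent. The limits in (iii) and (iv) are those of the pure fractional model of index $H_*$, studied in \cite{TXY}. Only in the explosive case do both components of the noise enter the limit.
\end{rem}

\section{Proofs of the main results}

By \eqref{scale}, $S_T$ is unchanged by a linear change of time and space, and so is $\beta T$. When $\beta\neq0$ we may therefore assume
\begin{equation}\label{normal}
|\beta|=1,\qquad f(1)=1 .
\end{equation}
Let $U_t\in\HH$ have representative $e^{i\lambda t}/(\beta+i\lambda)$. Thus $U_t=\int_{-\infty}^te^{s-t}d\xi_s$ if $\beta=1$, and $U_t=-\int_t^\infty e^{t-s}d\xi_s$ if $\beta=-1$. Then
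$$X_t=\alpha/\beta+\zeta e^{-\beta t}+U_t,\qquad \zeta=-\alpha/\beta-\eta(U_0).$$
Let $\Sigma$ be multiplication by $(\beta+i\lambda)^{-1}$. Since $\int\phi(t)U_t\,dt=\Sigma\xi(\phi)$, the operator $Lx=\iota\la U_\cdot,x\ra$ equals $\Pi_T\Sigma^*$. In particular $\|L\|\le1$. With $w_0=\iota e^{-\beta t}$ and $w=Pw_0$, we obtain
\begin{equation}\label{dec}
K=L-w_0\otimes U_0,\qquad Y=PL\eta+\zeta w .
\end{equation}
The rank one term is not uniformly bounded. It is exponentially large when $\beta=-1$, and it blows up for fBm as $H\to0$. We remove it by differentiating only in directions orthogonal to $\nu$ and to one further vector $u$.

We write $F=O(T^{-s})$ if, for every $p\geq1$, we have $\|F\|_{L^p}\le C_pT^{-s}$ for $T\ge T_p$, where $C_p$ and $T_p$ depend neither on the noise nor on $\alpha$. Such estimates can be multiplied, by H\"older's inequality.

\subsection{Proof of Theorem \ref{main}}

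Since $\TV\le1$, we may assume that $T$ exceeds an absolute constant. Let $u\perp\nu$ be the vector of Lemma \ref{geom}; its norm is $1$ or $0$. Put
$$\Pi=P-u\otimes u,\qquad A=\Pi K\Pi,\qquad k=\la K\nu,\nu\ra+\la Ku,u\ra,$$
$$V=\Pi Y,\quad y=\la Y,u\ra,\quad y_1=\la KV,u\ra,\quad N_j=\delta(A^jV),\quad a=\la AV,V\ra/D .$$
Lemma \ref{mom} states that
\begin{equation}\label{est1}
\|PK\Pi\|+|\tr A^2|+|\tr A^3|\le C,
\end{equation}
\begin{equation}\label{est2}
\frac{1+|k|+|y|}{\sqrt D}=O(T^{-1/2}),\qquad \frac{y_1}{D}=O(T^{-1}),\qquad \frac{N_j}{\sqrt D}=O(1)\quad(j=0,1,2).
\end{equation}
The variables $Z,\varepsilon_1,\varepsilon_2$ below are polynomials in $D^{-1/2}$ and in elements of the first two chaoses. By \eqref{est2}, they have Malliavin derivatives in any given $L^p$ once $T$ exceeds an absolute constant. This justifies the use of \eqref{ibp}.

\emph{Step 1: derivatives.} Put $Z=-S_2=N/\sqrt D$. From $Y=V+yu$ and \eqref{N},
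$$D=\|V\|^2+y^2,\qquad N=N_0+y\eta(u)-k,\qquad Z=N_0/\sqrt D+O(T^{-1/2}).$$
In a direction $x=\Pi x$, the derivatives of $Y$ and $V$ are $PKx$ and $Ax$, while those of $S_1$ and $\eta(u)$ vanish. Hence \eqref{est1} gives
\begin{equation}\label{grad}
|a|\le C,\qquad |y_1|\le C\sqrt D,\qquad \|\Pi\nabla\sqrt D\|\le C,\qquad \|\Pi\nabla a\|\le C/\sqrt D .
\end{equation}
Define $\partial F=\la\nabla F,V\ra/\sqrt D$. Then $\partial y=y_1/\sqrt D$ and
$$\partial\sqrt D=a+yy_1/D=a+O(T^{-1/2}).$$
The linear part of $A^jV$ is $A^j\Pi K$, so \eqref{affine} gives
$$\sqrt D\,\partial N_j=\la A^jV,V\ra+N_{j+1}+\tr A^{j+2}.$$
Set
$$\varepsilon_1=\frac{N_1-aN_0}{D},\qquad \varepsilon_2=\frac{k+a-y\eta(u)}{\sqrt D}.$$
Both are $O(T^{-1/2})$, and the preceding formulas yield
\begin{align}
\partial Z&=\frac{D-y^2+N_1+\tr A^2+y_1\eta(u)}{D}-Z\frac{\partial\sqrt D}{\sqrt D}=1+\varepsilon_1+O(T^{-1}),\label{dZ}\\
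\delta\Big(\frac V{\sqrt D}\Big)&=\frac{N_0+\partial\sqrt D}{\sqrt D}=Z+\varepsilon_2+O(T^{-1}).\label{dV}
\end{align}
The leading terms of $\partial\varepsilon_1$ cancel, because $\la AV,V\ra-a\|V\|^2=ay^2$. Precisely,
\begin{equation}\label{de}
\begin{aligned}
\partial\varepsilon_1&=\frac{ay^2+N_2+\tr A^3-a(N_1+\tr A^2)}{D^{3/2}}-\frac{N_0\,\partial a}{D}-2\varepsilon_1\frac{\partial\sqrt D}{\sqrt D}=O(T^{-1}),\\
\partial\varepsilon_2&=\frac{\partial a}{\sqrt D}-\frac{y_1\eta(u)}{D}-\varepsilon_2\frac{\partial\sqrt D}{\sqrt D}=O(T^{-1}).
\end{aligned}
\end{equation}
By \eqref{ibp} and \eqref{grad}, $\varepsilon_1=\delta\big((AV-aV)/D\big)+O(T^{-1})$. The divergence of a field orthogonal to $\nu$ has conditional mean zero given $S_1=\eta(\nu)$, again by \eqref{ibp}. Therefore
\begin{equation}\label{ce}
\E[\varepsilon_1\mid S_1]=O(T^{-1}).
\end{equation}

\emph{Step 2: Stein's equation, applied twice.} Let $\mathcal C$ be the class of bounded continuous functions $\varphi(s,z)$ with a bounded continuous derivative in $s$. For $\varphi\in\mathcal C$ put $\bar\varphi(s)=\E\varphi(s,G_2)$ and
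$$g(s,z)=e^{z^2/2}\int_{-\infty}^z\big(\varphi(s,t)-\bar\varphi(s)\big)e^{-t^2/2}dt .$$
Then $g_z-zg=\varphi-\bar\varphi$. Stein's bounds give $\|g\|_\infty,\|g_z\|_\infty\le4\|\varphi\|_\infty$ (see \cite{NP}). The map $\varphi\mapsto g$ commutes with differentiation in $s$, so $g,g_z\in\mathcal C$.

Evaluate all functions at $(S_1,Z)$. For $F\in\{1,\varepsilon_1,\varepsilon_2\}$, duality gives $\E[gF\delta(V/\sqrt D)]=\E[g_zF\,\partial Z+g\,\partial F]$. Equivalently,
\begin{equation}\label{stein}
\E[(\varphi-\bar\varphi)F]=\E\big[gF\big(\delta(V/\sqrt D)-Z\big)\big]-\E[g_zF(\partial Z-1)]-\E[g\,\partial F].
\end{equation}
Take $F=\varepsilon_i$. By \eqref{dZ}--\eqref{de}, for every $\varphi\in\mathcal C$,
\begin{equation}\label{decouple}
\big|\E[\varphi\,\varepsilon_i]-\E[\bar\varphi(S_1)\varepsilon_i]\big|\le C\|\varphi\|_\infty/T,\qquad i=1,2.
\end{equation}
Now let $\|\varphi\|_\infty\le1$. Take $F=1$ in \eqref{stein}, apply \eqref{decouple} to $g$ and to $g_z$, and use \eqref{ce}:
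$$\E[\varphi-\bar\varphi]=\E[g\,\varepsilon_2]-\E[g_z\varepsilon_1]+O(T^{-1})=\E[\bar g(S_1)\varepsilon_2]+O(T^{-1}).$$
Multiplying Stein's equation by $z$ and integrating against the normal density gives $\bar g(s)=-\E[G_2\varphi(s,G_2)]$. Recall that $S_1$ is exactly $\mathcal N(0,1)$ and $S_2=-Z$. Replacing $\varphi(s,z)$ by $\varphi(s,-z)$, we conclude that
\begin{equation}\label{edge}
\big|\E\varphi(S_T)-\E\varphi(G_1,G_2)-\E[\varphi_1(S_1)\,\varepsilon_2]\big|\le\frac CT,\qquad \varphi_1(s):=\E[G_2\varphi(s,G_2)].
\end{equation}
The expression inside the absolute value is the integral of $\varphi$ against a finite signed measure. So \eqref{edge} extends to all Borel $\varphi$ with $|\varphi|\le1$.

Since $\E|\varepsilon_2|\le CT^{-1/2}$, this proves \eqref{b1}. If $\varphi$ is even in $z$, then $\varphi_1=0$, which proves \eqref{b2}. \qed

\subsection{Proof of Theorem \ref{exact}}

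Now $\beta=1$, and the noise and $\alpha$ are fixed. The variable $\zeta$ does not depend on $T$, and $\|w\|\le C$ by Lemma \ref{norms}(a). The operator $A-L$ has bounded rank and norm (see the proof of Lemma \ref{mom}). Hence $Y-L\eta$, $V-L\eta$ and $AV-L^2\eta$ stay bounded in every $L^p$.

The quadratic forms $\|L\eta\|^2$ and $\la L^2\eta,L\eta\ra$ have variances at most $2\|L\|_{\HS}^2\le CT$. By Lemma \ref{traces}, their means are asymptotic to $T/2$ and $T/4$. So
\begin{equation}\label{LLN}
D/T\to1/2,\qquad a\to1/2\qquad\text{in probability}.
\end{equation}
By \eqref{est2} and \eqref{grad}, $\sqrt{T/D}$ and $a$ also converge in every $L^p$.

By \eqref{K} and Lemma \ref{mean}, $\la K\nu,\nu\ra=1-\ell(e^{-t})\to1$. Also $k-y\eta(u)=\la K\nu,\nu\ra-\delta(yu)$. Lemma \ref{geom} gives $y=\eta(L^*u)$, so $\delta(yu)=O(1)$. Since $u\perp\nu$, we have $\E[\delta(yu)\mid S_1]=0$. It follows that
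$$\sqrt T\,\E[\varepsilon_2\mid S_1]\to\sqrt2\,\big(1+\tfrac12\big)=3/\sqrt2\qquad\text{in }L^1 .$$
By \eqref{edge}, uniformly in $|\varphi|\le1$,
$$\sqrt T\,\big(\E\varphi(S_T)-\E\varphi(G_1,G_2)\big)\to\frac3{\sqrt2}\,\E[G_2\varphi(G_1,G_2)].$$
Half the supremum of the right side is $\frac{3}{2\sqrt2}\,\E|G_2|=\frac3{2\sqrt\pi}$. \qed

\subsection{Proof of Theorem \ref{limits}}

The process $\tilde X_t=T^{-H_*}X_{Tt}$, $t\le1$, solves \eqref{model} with parameters $\tilde\alpha=T^{1-H_*}\alpha$ and $\tilde\beta=T\beta$. Its noise has the law of $\xi'+\epsilon\xi''$. Here $\xi'$ is an fBm of index $H_*$, $\xi''$ is an independent fBm of index $\min(H,1/2)$, and $\epsilon=T^{-|H-1/2|}\to0$.

For the pure noise $\xi'$, the vectors $\iota1$ computed with horizon $s$ form the fundamental martingale of \cite{NVV}. It has variance $m_s=s^{2-2H_*}/v$ and spans the same Gaussian space as $\xi'$. Hence
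$$\|h\|_1^2=\int_0^1\Big(\frac{d\la h,1\ra_s}{dm_s}\Big)^2dm_s.$$
Time reversal gives $\la t,1\ra_s=sm_s/2$, so $\|t\|_1^2=(3-2H_*)^2/(rv)$. Thus, for $\xi'$,
\begin{equation}\label{gram}
\|1\|_1^2=1/v,\qquad \la t-\tfrac12,1\ra_1=0,\qquad \|t-\tfrac12\|_1^2=1/(rv).
\end{equation}
By scaling and Lemma \ref{pert}, the mixed noise has $m_T\sim T^{2-2H_*}/v$.

\emph{Parts (iii) and (iv).} Here $\iota_\epsilon\tilde X=\tilde\alpha\,\iota_\epsilon t+K_\epsilon\eta$, in the notation of Lemma \ref{pert}. If $\alpha=0$, that lemma shows that the coefficients of the quadratic polynomial \eqref{LR} converge in probability to those for $\epsilon=0$. The limit is strictly concave, so the maximizers converge. This is (iv).

If $\alpha\ne0$, then $|\tilde\alpha|\to\infty$. In the variables $p=\tilde\alpha'-\tilde\alpha$ and $q=\tilde\alpha\tilde\beta'$, the polynomial converges to
$$\eta\big(\iota_0(p-qt)\big)-\tfrac12\|\iota_0(p-qt)\|^2.$$
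By \eqref{gram}, its maximizer has the law stated in (iii).

\emph{Part (i).} Under \eqref{normal}, for either sign of $\beta$,
\begin{equation}\label{lX}
\ell(X)=\alpha/\beta+\zeta\,\ell(e^{-\beta t})+\eta(L^*\nu)/\sqrt{m_T}.
\end{equation}
For $\beta>0$, Lemma \ref{mean} and \eqref{LLN} give, in the original units, $\ell(X)\to\alpha/\beta$ and $D/T\to1/(2\beta)$ in probability. By \eqref{S},
$$\hat\beta_T-\beta=S_2/\sqrt D,\qquad \hat\alpha_T-\alpha=S_1/\sqrt{m_T}+\ell(X)S_2/\sqrt D.$$
Theorem \ref{main} now gives (i).

\emph{Part (ii).} We first prove the scale invariant statement
\begin{equation}\label{expl}
\big(\sqrt{m_T}(\hat\alpha_T-\alpha),\ \|e^{bt}\|_T(\hat\beta_T-\beta)\big)\xrightarrow{d}(G_1,\ G_2/\zeta),
\end{equation}
where $\zeta$ is independent of $(G_1,G_2)$. Assume \eqref{normal}. By time reversal and Lemmas \ref{norms} and \ref{mean}, $\|w\|\ge ce^T$ and
$$\|w_0\|^2-\|w\|^2=m_T\,\ell(e^t)^2\le Ce^{2T}/T.$$
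So $\|w\|\sim\|w_0\|$. By \eqref{lX}, also $e^{-T}\sqrt{m_T}\,\ell(X)\to0$ in probability.

By \eqref{N}, \eqref{dec} and Lemmas \ref{traces} and \ref{geom}, we have $\sqrt D=|\zeta|\,\|w\|+O(\sqrt T)$ and
$$N=\zeta\eta(w)+\delta(PL\eta)+\la U_0,w_0\ra-\la L\nu,\nu\ra=\zeta\eta(w)+O(T).$$
The left side of \eqref{expl} therefore differs from $\big(\eta(\nu),-\eta(w/\|w\|)/\zeta\big)$ by a term tending to zero in probability.

The three Gaussian variables here are asymptotically independent. Indeed, $w\perp\nu$, and $|\la w,U_0\ra|/\|w\|\le C\|U_0\|/\sqrt T$ by Lemma \ref{geom}. Moreover $\la\nu,\xi(\phi)\ra=m_T^{-1/2}\int\phi\to0$ for each test function on $[0,\infty)$. Since $U_0$ is a limit of such $\xi(\phi)$, we get $\la\nu,U_0\ra\to0$. This proves \eqref{expl}.

In the original units, $\zeta$ has mean $\alpha/b$ and variance $\frac1{2\pi}\int f(\lambda)(b^2+\lambda^2)^{-1}d\lambda=s_b^2$. By time reversal, $e^{-2bT}\|e^{bt}\|_T^2=\|e^{-bt}\|_T^2$. This increases to
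$$\sup_{\operatorname{supp}\phi\subset[0,\infty)}\frac{|\hat\phi(ib)|^2}{\|\xi(\phi)\|^2}=\frac1{2b\kappa_b}.$$
The last equality is the Szeg\H{o}--Krein formula \cite{DM}, whose proof we recall. Let $F$ be the outer function in the upper half-plane with $|F|^2=f$ on $\R$, so that $|F(ib)|^2=\kappa_b$. The functions $F\hat\phi$ form a shift invariant subspace of the Hardy space $H^2(d\lambda/2\pi)$. It contains an outer function, obtained from $\phi=e^{-t}1_{[0,1]}$, so it is dense by the Beurling--Lax theorem. Evaluation at $ib$ has squared norm $1/(2b)$ on $H^2$. This gives the formula, and (ii) follows. \qed

\section{Appendix: Auxiliary results}

In this section the noise is admissible. Let $\mathcal E$ be the span of $t^je^{-t}$, $0\le j\le3$, with a fixed norm $|\cdot|_{\mathcal E}$.

\begin{lem}\label{norms}
\begin{enumerate}
\item[(a)] If $f(1)=1$, $T\ge1$ and $h\in\mathcal E$, then $c|h|_{\mathcal E}\le\|P\iota h\|\le\|h\|_T\le C|h|_{\mathcal E}$.
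\item[(b)] For $h\in C^1[0,T]$, we have $\|h\|_T^2\le C\,\dfrac{T}{f(1/T)}\,\big(\|h\|_\infty+T\|h'\|_\infty\big)^2$.
\item[(c)] If $|\lambda|T\ge1$, then $f(\lambda)\|e^{i\lambda t}\|_T^2\le CT$. The function $\varrho_T(\lambda)=f(\lambda)\|P\iota e^{i\lambda t}\|^2/T$ is at most $C$ for all $\lambda\ne0$. It tends to $1$ as $|\lambda|T\to\infty$, uniformly over admissible noises.
\end{enumerate}
\end{lem}

\begin{proof}
If $f(1)=1$, then \eqref{adm} gives $f(\lambda)^{\pm1}\le\max(|\lambda|,1/|\lambda|)$. For $g$ in the Sobolev space $W^{2,2}(\R)$ put $[g]^2=\frac1{2\pi}\int|\hat g|^2\max(1,|\lambda|)^3d\lambda$. Plancherel's formula and the Cauchy--Schwarz inequality give, for all $T$,
\begin{equation}\label{sob}
\|g'\|_T\le[g],\qquad\text{and}\qquad\|\xi(g')\|\le[g]\quad\text{if }g\in C_c^\infty .
\end{equation}

(a) Each $t^je^{-t}$ agrees on $[0,\infty)$ with the derivative of a Schwartz function. This gives the upper bound. The functions $1,e^{-t},\dots,t^3e^{-t}$ are linearly independent on $(0,1)$. So we can fix $\phi_i\in C_c^\infty(0,1)$ with $\int\phi_i=0$ and $\int\phi_i\,t^je^{-t}dt=1_{\{i=j\}}$. Then $\xi(\phi_i)\perp\nu$, and $\|\xi(\phi_i)\|\le C$ by \eqref{sob}. The coefficients of $h$ are $\la P\iota h,\xi(\phi_i)\ra$, which gives the lower bound.

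(b) By \eqref{scale}, assume $T=1=f(1)$. Extend a primitive of $h$ to a $C^2$ function $g$ supported in $[-1,2]$ with $\|g\|_{C^2}\le C\|h\|_{C^1}$, and apply \eqref{sob}.

(c) Let $\lambda>0$. If $\lambda T\le1$, apply (b) to $e^{i\lambda t}-1$. With \eqref{adm}, this gives
$$\varrho_T(\lambda)\le C(\lambda T)^2f(\lambda)/f(1/T)\le C\lambda T.$$
If $\lambda T\ge1$, scaling reduces the claims to $\lambda=1=f(1)$ and $T\ge1$. For $\chi\in C_c^\infty$ and $g_\pm(t)=\chi(t/T)e^{\pm it}$,
$$\frac{[g_\pm]^2}{T}\le\frac1{2\pi}\int|\hat\chi(x)|^2\Big(1+\frac{|x|}{T}\Big)^3dx=:I_T(\chi),$$
and $I_T(\chi)$ decreases to $\int\chi^2$. If $\chi=1$ on $[0,1]$, then \eqref{sob} gives $\|e^{it}\|_T^2/T\le I_T(\chi)$. If $\chi$ is supported in $(0,1)$, the test function $g_-'$ has integral zero and gives $\varrho_T(1)\ge(\int\chi)^2/I_T(\chi)$. Let $T\to\infty$, and then let $\chi\to1_{[0,1]}$ in $L^2$ in both bounds.
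\end{proof}

\begin{lem}\label{mean}
If $f(1)=1$, $T\ge1$ and $h\in\mathcal E$, then
$$|\ell(h)|\le C|h|_{\mathcal E}\sqrt{f(1/T)}/T\le C|h|_{\mathcal E}/\sqrt T.$$
\end{lem}

\begin{proof}
For a test function $\phi$ on $[0,T]$ with $\int\phi=1$,
\begin{equation}\label{pyth}
\|\xi(\phi)-\iota1/m_T\|^2=\|\xi(\phi)\|^2-1/m_T,
\end{equation}
and the infimum of this quantity is zero. We first show that
\begin{equation}\label{lip}
1/m_{1/s}-1/m_1\le C(s-1),\qquad 1\le s\le2 .
\end{equation}

Fix $\phi_0\in C_c^\infty(0,1)$ with integral one. Let $\phi$ be a test function on $[0,1]$ with integral one and $\|\xi(\phi)\|\le\|\xi(\phi_0)\|$. Put $\psi=\phi-\phi_0$. Then $\|\xi(\psi)\|^2\le2|\la\xi(\psi),\xi(\phi_0)\ra|$. We estimate this inner product in the spectral domain. For $|\lambda|\le1$ we have $|\lambda|f\le1$, and Lemma \ref{norms}(b) gives
$$|\hat\psi(\lambda)|=\Big|\int\psi(t)(e^{i\lambda t}-1)\,dt\Big|\le C|\lambda|\,\|\xi(\psi)\|.$$
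For $|\lambda|\ge1$ we use $f\le|\lambda|$ and the Cauchy--Schwarz inequality. Together these bound the inner product by $C\|\xi(\psi)\|$. Hence $\|\xi(\psi)\|\le C$.

Put $\theta(\lambda)=sf(s\lambda)-f(\lambda)$. By \eqref{adm}, $0\le\theta\le(s^2-1)f$, and $\int_0^1\theta=\int_1^sf\le2(s-1)$. The function $s\phi(s\,\cdot)$ is supported in $[0,1/s]$ and has integral one. Therefore
$$\frac1{m_{1/s}}-\|\xi(\phi)\|^2\le\frac1{2\pi}\int|\hat\phi|^2\theta\le\frac1\pi\int|\hat\phi_0|^2\theta+2(s^2-1)\|\xi(\psi)\|^2\le C(s-1).$$
Minimizing over $\phi$ proves \eqref{lip}. Rescaling with $\tau=T+1$ and using \eqref{adm}, we get
$$1/m_T-1/m_{T+1}\le Cf(1/T)/T^2 .$$

Now let $\phi_n$ be a minimizing sequence in \eqref{pyth}. Then $\int h\phi_n\to\ell(h)$ for every $h\in\mathcal E$. The vectors $\xi(\phi_n)$ and $\xi(\phi_n(\cdot-1))$ have equal norms. Applying \eqref{pyth} to both, with horizon $T+1$, gives
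$$\|\xi(\phi_n-\phi_n(\cdot-1))\|\le2\big(\|\xi(\phi_n)\|^2-1/m_{T+1}\big)^{1/2}.$$
Integrate $h$ against $\phi_n-\phi_n(\cdot-1)$ and let $n\to\infty$:
$$|\ell(h-h(\cdot+1))|\le2\|h\|_{T+1}\big(1/m_T-1/m_{T+1}\big)^{1/2}\le C|h|_{\mathcal E}\sqrt{f(1/T)}/T.$$
The map $h\mapsto h-h(\cdot+1)$ is a linear bijection of $\mathcal E$, and $f(1/T)\le T$. The lemma follows.
\end{proof}

The next three lemmas assume \eqref{normal} and use the notation of Section 4.

\begin{lem}\label{traces}
For $T\ge1$ we have $\|L\|_{\HS}^2\le CT$ and $|\tr L^2|+|\tr L^3|\le C$. As $T\to\infty$, $\|L\|^2_{\HS}/T\to1/2$ uniformly in the noise. If $\beta=1$, then $|\tr(L^*L^2)-\frac12\|L\|_{\HS}^2|\le C$.
\end{lem}

\begin{proof}
By \eqref{hs},
$$\|PL\|_{\HS}^2=\frac T{2\pi}\int\frac{\varrho_T(\lambda)}{1+\lambda^2}\,d\lambda .$$
This differs from $\|L\|_{\HS}^2$ by at most $1$. The claims on $\|L\|_{\HS}$ follow from Lemma \ref{norms}(c).

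Put $L_0=L\Pi_T=\Pi_T\Sigma^*\Pi_T$, so that $\tr L^j=\tr L_0^j$ for $j\geq2$. Changing the sign of $\beta$ replaces $L_0$ by $-L_0^*$. So it suffices to treat $\beta=1$.

We have $L=K+w_0\otimes U_0$, and $\tr K^2=\tr K^3=0$ by Lemma \ref{lik}. Thus $\tr L^2$ and $\tr L^3$ are fixed polynomials in the numbers $\sigma_i=\la K^iw_0,U_0\ra$, $0\le i\le2$. Now
$$\sigma_iw_0=LK^iw_0-K^{i+1}w_0,\qquad K^iw_0=\iota(t^ie^{-t}/i!).$$
Lemma \ref{norms}(a) gives $|\sigma_i|\le C$.

Finally, $\Sigma+\Sigma^*=2\Sigma^*\Sigma$, so $LL^*=\frac12(L_0+L_0^*)$. Hence
$$\tr(L^*L^2)=\tr(L_0LL^*)=\tfrac12\tr L_0^2+\tfrac12\|L_0\|_{\HS}^2 .$$
Since $K=K\Pi_T$, the operator $L(I-\Pi_T)$ has rank at most one, and its norm is at most one. So $0\le\|L\|_{\HS}^2-\|L_0\|_{\HS}^2\le1$.
\end{proof}

\begin{lem}\label{geom}
Let $T$ exceed an absolute constant. There is a vector $u\perp\nu$, of norm $1$ or $0$, such that
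$$\|w\|\,\|\Pi U_0\|\le C,\qquad |\la w,u\ra|\le C\|w\|/\sqrt T,$$
and the following hold.
\begin{enumerate}
\item[(a)] If $\beta=1$, then $\la w,u\ra=\la Kw,u\ra=0$ and $|k|\le C$.
\item[(b)] If $\beta=-1$, then $u=PU_0/\|PU_0\|$, $\|PU_0\|\ge c$, $\|w\|\ge ce^T$ and $|k|+|\la U_0,w_0\ra|\le CT$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{dec}, for every $x\in\HH$,
\begin{equation}\label{key}
\la U_0,x\ra\,w=PLx-PKx .
\end{equation}

(a) Here $c\le\|w\|\le C$. Let $E_0$ be the space of vectors $x=P\iota h$ with $h\in\operatorname{span}(e^{-t},te^{-t})$. Since $x=\iota(h-\ell(h))$, formula \eqref{K} gives
$$PKx=P\iota\Big(\int_0^te^{s-t}h(s)\,ds\Big)+\ell(h)\,w .$$
So $PKw\in E_0$. By Lemmas \ref{norms}(a) and \ref{mean}, also $\|PKx\|\le C\|x\|$ on $E_0$. By \eqref{key}, the projection $U'$ of $U_0$ on $E_0$ has norm at most $C$.

Let $u$ be the unit vector in the direction of $PU_0-U'$, or $0$ if that vector vanishes. Then $u\perp\nu$, $u\perp E_0$ and $\Pi U_0=U'$. Moreover $k=1-\ell(e^{-t})+\la Lu,u\ra$. All claims for $\beta=1$ follow.

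(b) Time reversal and Lemmas \ref{norms}(a) and \ref{mean} give
$$ce^T\le\|w\|\le\|w_0\|,\qquad \|te^t\|_T\le CTe^T,\qquad |\ell(e^t)|\le Ce^T/\sqrt T .$$
Take $x=P\iota e^{-t}$, so that $\|x\|\le C$. By \eqref{K}, $PKx=(\frac12-\ell(e^{-t}))w-\frac12x$. Then \eqref{key} yields
$$\big|\la U_0,x\ra+\tfrac12-\ell(e^{-t})\big|\le Ce^{-T}.$$
Hence $\|PU_0\|\ge c$ for large $T$. Let $u=PU_0/\|PU_0\|$, so that $\Pi U_0=0$.

Next, $PKw=P\iota(te^t)-\ell(e^t)w$. So \eqref{key} gives
$$|\la U_0,w\ra|\le1+CT+Ce^T/\sqrt T\le C\|w\|/\sqrt T .$$
Dividing by $\|PU_0\|$ bounds $\la w,u\ra$.

Finally, $\la U_0,w_0\ra w_0=Lw_0-\iota(te^t)$, so $|\la U_0,w_0\ra|\le CT$. Since $U_0\in\operatorname{span}(\nu,u)$, we have $k=\la L\nu,\nu\ra+\la Lu,u\ra-\la U_0,w_0\ra$. This bounds $k$.
\end{proof}

\begin{lem}\label{mom}
The estimates \eqref{est1} and \eqref{est2} hold.
\end{lem}

\begin{proof}
We have $PK\Pi=PL\Pi-w\otimes\Pi U_0$, so $\|PK\Pi\|\le C$ by Lemma \ref{geom}. The operator $A-L$ has rank at most five and norm at most $C$. Hence $|\tr A^j-\tr L^j|\le C$ for $j=2,3$. With Lemma \ref{traces}, this proves \eqref{est1}.

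Given $\eta(U_0)$, the vector $Y=PL\eta+\zeta w$ is Gaussian. Its covariance has eigenvalues $\mu_j\in[0,1]$, and $\sum\mu_j\ge\|L\|_{\HS}^2-2\ge T/4$ for large $T$. Whatever the conditional mean is, for $s>0$
$$\E e^{-sD}\le\prod_j(1+2s\mu_j)^{-1/2}\le(1+2s)^{-T/8}.$$
For an integer $p\geq1$ and $T\ge16p$, it follows that
$$\E D^{-p}=\frac1{\Gamma(p)}\int_0^\infty s^{p-1}\E e^{-sD}ds\le\frac{\Gamma(T/8-p)}{2^p\,\Gamma(T/8)}\le C_pT^{-p}.$$
Also $|\zeta|\,\|w\|\le\sqrt D+\|L\eta\|$. Thus, uniformly in $\alpha$,
\begin{equation}\label{basic}
D^{-1/2}=O(T^{-1/2}),\qquad \zeta\|w\|/\sqrt D=O(1).
\end{equation}

Since $y=\eta(L^*u)+\zeta\la w,u\ra$, Lemma \ref{geom} and \eqref{basic} give $y/\sqrt D=O(T^{-1/2})$. By \eqref{ibp},
$$N_j=\delta(A^j\Pi L\eta)+\zeta\,\eta(A^j\Pi w)+\la\Pi U_0,A^j\Pi w\ra .$$
The first term is $O(\sqrt T)$. The second is $\zeta\|w\|$ times a centered Gaussian variable of bounded variance. The third is bounded, by Lemma \ref{geom}. So $N_j/\sqrt D=O(1)$.

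It remains to treat $k$ and $y_1$. If $\beta=1$, Lemma \ref{geom}(a) gives $|k|\le C$ and $y_1=\la PK\Pi L\eta,u\ra=O(1)$, which suffices.

If $\beta=-1$, then $\zeta\|w\|$ is Gaussian with standard deviation at least $ce^T$. So the event $\Omega_0=\{|\zeta|\,\|w\|\le T^2\}$ has probability at most $CT^2e^{-T}$. By \eqref{basic} and the Cauchy--Schwarz inequality,
$$D^{-1/2}\le T^{-2}|\zeta|\,\|w\|/\sqrt D+1_{\Omega_0}D^{-1/2}=O(T^{-2}).$$
Since $|k|\le CT$ and $|y_1|\le C\sqrt D$, both $k/\sqrt D$ and $y_1/D$ are $O(T^{-1})$.
\end{proof}

\begin{lem}\label{pert}
Let $\xi',\xi''$ be independent admissible noises, and let $T=1$ and $\beta=0$. Denote by $\iota_\epsilon$ and $K_\epsilon$ the maps $\iota$ and $K$ for the noise $\xi'+\epsilon\xi''$, defined in the Gaussian space spanned by both processes. As $\epsilon\to0$, we have $\iota_\epsilon h\to\iota_0h$ whenever $\iota_0h$ exists, and $\|K_\epsilon-K_0\|_{\HS}\to0$.
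\end{lem}

\begin{proof}
Adding independent noise increases $\|\xi(\phi)\|$, so $\|\iota_\epsilon h\|\le\|\iota_0h\|$. For test functions on $[0,1]$,
$$\la\iota_\epsilon h,\xi'(\phi)\ra=\int h\phi-\epsilon\la\iota_\epsilon h,\xi''(\phi)\ra\to\la\iota_0h,\xi'(\phi)\ra .$$
By density, $\la\iota_\epsilon h,\iota_0h\ra\to\|\iota_0h\|^2$. Together with the norm inequality, this gives $\iota_\epsilon h\to\iota_0h$.

Next, $K_\epsilon x=\iota_\epsilon\la\xi'_\cdot,x\ra+\epsilon\,\iota_\epsilon\la\xi''_\cdot,x\ra$. The first operator tends to $K_0$ in Hilbert--Schmidt norm, by dominated convergence along an orthonormal basis. Let $f_2$ be the spectral density of $\xi''$. As in \eqref{hs}, the second operator has squared norm
$$\frac1{2\pi}\int\frac{\|\iota_\epsilon(e^{i\lambda t}-1)\|^2}{\lambda^2}\,\epsilon^2f_2(\lambda)\,d\lambda .$$
The integrand tends to zero pointwise. The function $\epsilon^2f_2$ is smaller than the density of $\xi'+\epsilon\xi''$. So by Lemma \ref{norms}(b,c), for $\epsilon\le1$ the integrand is dominated by a fixed multiple of $f_2$ on $|\lambda|\le1$, and of $(1+f_2)/\lambda^2$ elsewhere. The integral therefore tends to zero.
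\end{proof}

\end{document}
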